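# Locally Optimal Private Sampling from One Point of the Trade-off Curve

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the release of one sample from a private distribution under functional local differential privacy. Ghoukasian, Lee and Asoodeh (NeurIPS'25) found a sampler that is minimax-optimal near a reference distribution for every $f$-divergence. Their proof solves the problem for each $(\varepsilon,\delta)$, passes to a trade-off function $g$ by duality, and optimizes over $\varepsilon$. We give a short direct proof. On a neighborhood of radius $\gamma$, the problem depends on $g$ only through the solution $u$ of $g(u)=\gamma u$. Privacy follows from convexity, the converse needs one hypothesis test, and one secant of $f$ gives both bounds on the risk. The argument also proves their global and pure-LDP theorems, and it allows non-integer radii.

## 1 Introduction

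Differential privacy [4] limits what a randomized output reveals about its input. In local differential privacy (LDP) [9], each client enforces this limit before sharing anything. In *locally private sampling* [8], the client's input is a distribution $P$, and the output is one draw from a distribution that should resemble $P$.

Park et al. [13] determined the minimax risk of this task under pure LDP. Ghoukasian, Lee and Asoodeh [7] treated functional LDP and restricted the risk to a neighborhood $N_\gamma(P_0)$ of a public distribution $P_0$. Their main theorem [7, Theorem 4.1] says that a mixture $\lambda P+(1-\lambda)P_0$, with an explicit weight, is optimal for every $f$-divergence. Its substance lies in their global theorem [7, Theorem 3.6].

Their proof first solves the $(\varepsilon,\delta)$ problem [7, Proposition C.2] and shows that lowering the weight preserves privacy [7, Lemma C.1]. It then uses the duality theorem of [3] to write functional LDP as a family of $(\varepsilon,\delta)$ constraints. Finally, it argues that a most restrictive constraint exists and converts the resulting risk back. We avoid all of these stages by working at one point of the trade-off curve.

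**Contributions.**

- We prove the global and local theorems of [7], including the formulas for the weight and the risk (Sections 3 and 4). The tools are elementary convexity and the pigeonhole principle. Convex conjugates enter only afterwards, to check that our weight equals theirs.
- For continuous $P_0$, an averaging argument removes the assumption that $\gamma$ is an integer, for every trade-off function. We also make explicit a symmetry convention without which the weight formula of [7] is false (Example 3.4).
- We prove the pure-LDP results of [7] without importing the theorems of [13], and extend them to every trade-off function (Section 5).

**Related work.** The samplers studied here are known. Confining outputs to a band of densities, called a mollifier, is due to Husain et al. [8]. From Park et al. [13] we take the linear and clipping samplers, the two-valued hard inputs, and the reduction of the converse to a two-cell partition. Both [7] and [13] bound the risk from above by the secant inequality, which they take from Rukhin [14]. We use the same secant for the lower bound. The passage from the global problem to the local one is that of [7]. Our converse also uses their partition, but it selects one cell where they sum linear privacy inequalities over the cells.

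The closest later work is by Lee et al. [10]. They prove that clipping is optimal under $(\varepsilon,\delta)$-LDP without an integrality assumption, and their Theorem 4.5 computes its privacy curve. That curve is the dual description of the polygon in Step 1 of our proof. Their main text does not treat the minimax problem for a general trade-off function, and we know of no earlier proof for that case other than [7]. Asoodeh [1] studies several dependent samples under pure LDP.

The same polygon appears in Ghazi and Issa [6], as the region for pure privacy with a total variation constraint. Our equation $g(u)=mu$ reduces at $m=1$ to the fixed-point equation used by Awan and Vadhan [2]. Trade-off functions are also used to bound multiple-choice guessing probabilities in privacy auditing [12].

**Notation.** We write $\mathcal P(\mathcal X)$ for the probability measures on a measurable space $\mathcal X$. All sets and tests are measurable. A distribution on $\mathbb R^n$ is *continuous* if it has a Lebesgue density. Inequalities between points of $\mathbb R^2$ are coordinatewise. We put $\operatorname{clip}(x;L,U)=\max\{L,\min\{U,x\}\}$ and $g^*(y)=\sup_{x\in[0,1]}\{xy-g(x)\}$.

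## 2 Preliminaries

A *sampler* on a class $\tilde{\mathcal P}\subseteq\mathcal P(\mathcal X)$ is a map $\mathbf Q:\tilde{\mathcal P}\to\mathcal P(\mathcal X)$. A test $\phi:\mathcal X\to[0,1]$ of $Q$ against $Q'$ has the *error pair*
$$(a,b)=\big(\mathbb E_Q[\phi],\ \mathbb E_{Q'}[1-\phi]\big).$$

**Definition 2.1 (Functional LDP [3]).** A *trade-off function* is a convex, continuous, non-increasing function $g:[0,1]\to[0,1]$ with $g(a)\le 1-a$. A sampler is *$g$-FLDP* if every test between any two of its outputs has its error pair in
$$K=\{(a,b)\in[0,1]^2:\ b\ge g(a)\}.$$
The set of such samplers is $\mathcal Q_{\mathcal X,\tilde{\mathcal P},g}$.

This is the definition in [7], written with the characterization of trade-off functions in [3, Proposition 2.2]. The set $K$ is convex and contains $(0,1)$. It is also closed under increasing either coordinate within the square.

By [3, Proposition 2.5], $(\varepsilon,\delta)$-LDP is the case
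$$g_{\varepsilon,\delta}(a)=\max\{0,\ 1-\delta-e^\varepsilon a,\ e^{-\varepsilon}(1-\delta-a)\},$$
and pure LDP has $\delta=0$. Gaussian LDP is the case $G_\nu(a)=\Phi(\Phi^{-1}(1-a)-\nu)$, with $\Phi$ the standard normal distribution function.

Replacing $(Q,Q',\phi)$ by $(Q',Q,1-\phi)$ exchanges $a$ and $b$. Hence intersecting $K$ with its mirror image does not change the set of private samplers. This replaces $g$ by the trade-off function $\max\{g,g^{-1}\}$, where $g^{-1}(a)=\min\{b:g(b)\le a\}$ [3, Proposition 2.4]. **As in [3], we make this replacement once and for all, so that $K$ is symmetric.** No privacy constraint is lost, and $g_{\varepsilon,\delta}$ and $G_\nu$ are unchanged.

**Definition 2.2 (Minimax risk).** For convex $f:(0,\infty)\to\mathbb R$ with $f(1)=0$, let $D_f(P\|Q)=\mathbb E_Q[f(dP/dQ)]$, extended to all pairs as in Appendix A. For $\mathcal N\subseteq\tilde{\mathcal P}$, set
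$$\mathcal R(\mathcal Q_{\mathcal X,\tilde{\mathcal P},g},\mathcal N,f)=\inf_{\mathbf Q\in\mathcal Q_{\mathcal X,\tilde{\mathcal P},g}}\ \sup_{P\in\mathcal N}D_f\big(P\|\mathbf Q(P)\big).$$

## 3 The global minimax problem under functional LDP

Fix $\mu\in\mathcal P(\mathcal X)$ and $0\le c_1<1<c_2$, and put
$$\tilde{\mathcal P}_{c_1,c_2,\mu}=\Big\{P\in\mathcal P(\mathcal X):\ P\ll\mu,\ \ c_1\le \tfrac{dP}{d\mu}\le c_2\ \ \mu\text{-a.e.}\Big\},\qquad m=\frac{c_2-1}{1-c_1}.$$

**Assumption 3.1.** One of the following holds.

1. The number $m$ is an integer, and $\mathcal X$ has a partition into $m+1$ cells of equal $\mu$-measure.
2. The number $m$ is at least $1$, and $\mu$ is a continuous distribution on $\mathbb R^n$.

Since $m+1=\frac{c_2-c_1}{1-c_1}$, the first case is the integrality and decomposability hypothesis of [7, Theorem 3.6]. It includes the full simplex on $k\ge2$ points [7, Theorem 3.5], with $c_1=0$, $c_2=k$ and $\mu$ uniform. The second case includes [7, Theorem 3.4].

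The function $g(x)-mx$ is continuous and strictly decreasing. It is nonnegative at $0$ and nonpositive at $\frac1{m+1}$. So there is a unique $u\in[0,\frac1{m+1}]$ with
$$g(u)=mu.\tag{1}$$
Define
$$L=(m+1)u,\qquad U=(m+1)(1-mu),\qquad \lambda=\frac{1-L}{1-c_1}=\frac{U-1}{c_2-1}.\tag{2}$$
The two expressions for $\lambda$ agree because $U-1=m(1-L)$, and $0\le L\le1\le U$. Let $M$ be the set of distributions with a $\mu$-density between $L$ and $U$. Finally, let
$$\mathbf Q^\star(P)=\begin{cases}\lambda P+(1-\lambda)\mu,&\lambda<1,\\ P,&\lambda\ge1.\end{cases}$$

**Theorem 3.2.** *Let $\tilde{\mathcal P}=\tilde{\mathcal P}_{c_1,c_2,\mu}$, and suppose Assumption 3.1 holds.*

*(a) Every sampler whose outputs lie in $M$ is $g$-FLDP, and $\mathbf Q^\star$ is such a sampler.*

*(b) For every $f$, the sampler $\mathbf Q^\star$ attains the minimax risk over $\tilde{\mathcal P}$. This risk is zero if $\lambda\ge1$. Otherwise, with $r_1=c_1/L$ and $r_2=c_2/U$,*
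$$\mathcal R(\mathcal Q_{\mathcal X,\tilde{\mathcal P},g},\tilde{\mathcal P},f)=\frac{1-r_1}{r_2-r_1}f(r_2)+\frac{r_2-1}{r_2-r_1}f(r_1).\tag{3}$$

*(c) The weight is the one given in [7]:*
$$\lambda=\min_{\beta\ge0}\frac{e^\beta+\frac{c_2-c_1}{1-c_1}\big(1+g^*(-e^\beta)\big)-1}{(1-c_1)e^\beta+c_2-1}.\tag{4}$$

By (2), the constants $r_1,r_2$ also agree with those of [7]. The non-triviality condition imposed there is $\lambda\le1$.

To see where (1) comes from, consider an input that favors one cell. If its output puts mass $u$ on each of the other $m$ cells, the natural test between two such outputs has error pair $(u,mu)$. Equation (1) selects the smallest $u$ that privacy permits.

**Corollary 3.3.** *Under $(\varepsilon,\delta)$-LDP, Theorem 3.2 holds with $u=\frac{1-\delta}{e^\varepsilon+m}$. Under Gaussian LDP, it holds with the solution $u$ of $\Phi^{-1}(u)+\Phi^{-1}(mu)=-\nu$.*

The statements in [7] do not mention symmetry, although their proof uses the duality theorem of [3], where symmetry is a standing convention. The convention is needed in (4).

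**Example 3.4.** Let $c_1=\frac13$ and $c_2=3$, so that $m=3$. Take $g(a)=\frac{1-a}2$ without symmetrizing. Then $g^*(-e^\beta)=-\frac12$ for $\beta\ge0$, and the right side of (4) is $\frac34$. Let $A,B$ be distinct cells, and consider the inputs with density $3$ on $A$, respectively $B$, and $\frac13$ elsewhere. With weight $\frac34$, their outputs give $A$ the masses $\frac58$ and $\frac18$. The test $\mathbf 1_{A^c}$ has error pair $(\frac38,\frac18)$, which violates privacy because $g(\frac38)=\frac5{16}$. The symmetrization of $g$ is $g_{\log2,0}$, and the correct weight is $\frac3{10}$.

## 4 The local minimax problem under functional LDP

The neighborhood in [7] consists of the $P$ with $E_\gamma(P\|P_0)=E_\gamma(P_0\|P)=0$, where $E_\gamma(P\|Q)=\sup_S\{P(S)-\gamma Q(S)\}$. Equivalently,
$$N_\gamma(P_0)=\{P:\ P\le\gamma P_0,\ P_0\le\gamma P\}=\tilde{\mathcal P}_{1/\gamma,\gamma,P_0}.\tag{5}$$
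For $\gamma=1$ it is $\{P_0\}$, and the constant sampler has zero risk. For $\gamma>1$ we use the notation of Section 3 with $(c_1,c_2,\mu)=(1/\gamma,\gamma,P_0)$. Then $m=\gamma$, so
$$g(u)=\gamma u,\qquad \lambda=\frac{\gamma\,\big(1-(\gamma+1)u\big)}{\gamma-1}.$$

The following is the main theorem of [7], with $\gamma$ no longer required to be an integer.

**Theorem 4.1.** *Let $P_0$ be continuous on $\mathcal X=\mathbb R^n$, let $\gamma>1$, and let $\tilde{\mathcal P}\supseteq N_\gamma(P_0)$. Let $P\mapsto\hat P$ be any map from $\tilde{\mathcal P}$ to $N_\gamma(P_0)$ that fixes each element of $N_\gamma(P_0)$. Then $P\mapsto\mathbf Q^\star(\hat P)$ is $g$-FLDP on $\tilde{\mathcal P}$, and for every $f$,*
$$\sup_{P\in N_\gamma(P_0)}D_f\big(P\|\mathbf Q^\star(\hat P)\big)=\mathcal R(\mathcal Q_{\mathcal X,\tilde{\mathcal P},g},N_\gamma(P_0),f)=\mathcal R(\mathcal Q_{\mathcal X,N_\gamma(P_0),g},N_\gamma(P_0),f).$$
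*The common value is the right side of (3) if $\lambda<1$, and zero otherwise. The same holds on a general space if $\gamma$ is an integer and there is a partition into $\gamma+1$ cells of equal $P_0$-measure.*

The sampler of [7] takes $\hat P$ to be a $D_f$-projection of $P$. One may also take $\hat P=P_0$ outside the neighborhood.

## 5 Clipping samplers under pure and functional LDP

Since any choice of outputs in $M$ is private, we may choose the best one for each input. For $P\in N_\gamma(P_0)$, define $\mathbf Q^{\rm clip}(P)$ by
$$\frac{d\mathbf Q^{\rm clip}(P)}{dP_0}=\operatorname{clip}\Big(\frac1{r_P}\frac{dP}{dP_0};\,L,\,U\Big),$$
where $r_P>0$ makes the total mass one.

**Theorem 5.1.** *In the setting of Theorem 4.1, $\mathbf Q^{\rm clip}$ is well defined. For every $f$ and every $P\in N_\gamma(P_0)$,*
$$D_f\big(P\|\mathbf Q^{\rm clip}(P)\big)=\min_{Q\in M}D_f(P\|Q)\le D_f\big(P\|\mathbf Q^\star(P)\big).$$
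*Theorem 4.1 remains true with $\mathbf Q^{\rm clip}$ in place of $\mathbf Q^\star$.*

Under pure LDP, Corollary 3.3 gives $L=\frac{\gamma+1}{\gamma+e^\varepsilon}$ and $U=e^\varepsilon L$. This recovers [7, Theorem 5.1 and Proposition 5.2]. The projection property of clipping is known [13]; see also [5] on minimization under band constraints. We include a short proof by the usual multiplier argument.

## 6 Limitations and open questions

Like that of [7], our global theorem requires $m\ge1$. This always holds in the local problem. For $m<1$, Lee et al. [10] report an example in which their clipping sampler is not optimal. We do not treat that range, the release of several samples, or the neighborhoods with positive $E_\gamma$-divergence proposed in [7]. It would be interesting to know whether finitely many points of the trade-off curve determine the risk for those neighborhoods.

---

**Guide to the appendix.** Appendix A fixes the conventions for $f$-divergences. Appendix B contains the proofs, with the main argument in B.1.

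## A Supplementary definitions

If $P,Q$ have densities $p,q$ with respect to a common measure $\rho$, then $D_f(P\|Q)=\int qf(p/q)\,d\rho$. Here $f(0)=f(0+)$, $0f(0/0)=0$, and $0f(x/0)=\lim_{y\downarrow0}yf(x/y)$ for $x>0$. Jensen's inequality gives the two-cell data processing inequality [11]: for all $P,Q$ and every set $A$,
$$D_f(P\|Q)\ge\sum_{S\in\{A,A^c\}}Q(S)\,f\Big(\frac{P(S)}{Q(S)}\Big).\tag{6}$$

## B Proofs of the results

### B.1 Proof of Theorem 3.2

We work in the first case of Assumption 3.1. The second case changes only the choice of sets in Step 2 and is treated in B.2.

**Step 1: Privacy.** By (1) and symmetry, $K$ contains $(0,1)$, $(u,mu)$ and $(mu,u)$.

Let $(a,b)$ be the error pair of a test $\phi$ between $Q,Q'\in M$, and put $s=(m+1)\mathbb E_\mu[\phi]$. Passing to $(Q',Q,1-\phi)$ if necessary, we may assume $s\le\frac{m+1}2\le m$. The density bounds $L$ and $U$ give
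$$a\ge us,\qquad b\ge1-(1-mu)s,\qquad b\ge u(m+1-s).$$
If $s\le1$, then $(a,b)\ge(1-s)(0,1)+s(u,mu)$. If $1\le s\le m$, then $(a,b)\ge\big(us,\,u(m+1-s)\big)$, which lies on the segment from $(u,mu)$ to $(mu,u)$. In both cases $(a,b)\in K$, since $K$ is convex and upward closed.

If $\lambda\ge1$, then (2) gives $[c_1,c_2]\subseteq[L,U]$. The identity sampler then has its outputs in $M$ and has zero risk, which proves (a) and (b).

Assume from here through Step 3 that $\lambda<1$. By (2), the map $x\mapsto\lambda x+1-\lambda$ sends $[c_1,c_2]$ onto $[L,U]$, so $\mathbf Q^\star(P)\in M$. This proves (a). Moreover $c_1<L\le U<c_2$, so $u>0$ and $0\le r_1<1<r_2$.

**Step 2: A hard input.** Let $\mathbf Q$ be any $g$-FLDP sampler. For a set $A$ with $\mu(A)=\frac1{m+1}$, let $P_A$ have density $c_2$ on $A$ and $c_1$ elsewhere. Then $P_A\in\tilde{\mathcal P}$, because $c_2+mc_1=m+1$. Write $Q_A=\mathbf Q(P_A)$. We claim that some such set satisfies
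$$Q_A(A^c)\ge mu.\tag{7}$$

Take a cell $A$. If it fails (7), then one of the other $m$ cells, say $B$, has $Q_A(B)<u$. The test $\mathbf 1_B$ of $Q_A$ against $Q_B$ then gives
$$Q_B(B^c)\ge g\big(Q_A(B)\big)\ge g(u)=mu,$$
so $B$ satisfies (7).

Fix a set $A$ satisfying (7). By (2), this inequality says both that $Q_A(A^c)\ge L\mu(A^c)$ and that $Q_A(A)\le U\mu(A)$. Hence
$$\frac{P_A(A^c)}{Q_A(A^c)}\le r_1,\qquad \frac{P_A(A)}{Q_A(A)}\ge r_2.\tag{8}$$

**Step 3: Upper and lower bounds.** If $c_1=0$ and $f(0)=\infty$, then (6) and (7) show that every private sampler has infinite risk, as (3) asserts.

Otherwise, let $\ell$ be the affine function that agrees with $f$ at $r_1$ and $r_2$. The right side of (3) is $\ell(1)$. By convexity,
$$f\le\ell\ \text{ on }[r_1,r_2],\qquad f\ge\ell\ \text{ outside }(r_1,r_2).$$

Let $P\in\tilde{\mathcal P}$ have $\mu$-density $p$, and let $Q=\mathbf Q^\star(P)$. The ratio $dP/dQ=p/(\lambda p+1-\lambda)$ increases with $p\in[c_1,c_2]$, so it lies in $[r_1,r_2]$. Thus
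$$D_f\big(P\|\mathbf Q^\star(P)\big)\le\mathbb E_Q\big[\ell(dP/dQ)\big]=\ell(1).$$

For the arbitrary sampler of Step 2, the ratios in (8) lie outside $(r_1,r_2)$. So (6) gives
$$D_f(P_A\|Q_A)\ge\sum_{S\in\{A,A^c\}}Q_A(S)\,\ell\Big(\frac{P_A(S)}{Q_A(S)}\Big)=\ell(1).$$
If $Q_A(A)=0$, that term is read as a limit for both $f$ and $\ell$, as in Appendix A, and the display still holds. This proves (b).

**Step 4: The formula for the weight.** For $w\ge0$, put
$$\psi(w)=\frac{-g^*(-w)}{w+m}=\min_{(a,b)\in K}\frac{wa+b}{w+m}.$$
The quotient in (4) equals $\big(1-(m+1)\psi(e^\beta)\big)/(1-c_1)$. So we must show that $\max_{w\ge1}\psi(w)=u$.

Since $(u,mu)\in K$, we have $0\le\psi\le u$, which settles the case $u=0$. If $u>0$, then $g$ has a supporting line at the interior point $u$, of some slope $-w\le0$. That is,
$$wa+b\ge(w+m)u\qquad\text{for all }(a,b)\in K,$$
so $\psi(w)=u$. If $w\ge1$, we are done. If $w<1$, add this inequality to its mirror image to get
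$$(1+w)(a+b)\ge2(w+m)u\ge(1+w)(1+m)u,$$
where the last step uses $(1-w)(m-1)\ge0$. Then $\psi(1)=u$, which proves (c). ∎

### B.2 Proof of Theorem 3.2 for continuous $\mu$

Let $F$ be the distribution function of the first coordinate under $\mu$. It is continuous, so $W(x)=(m+1)F(x_1)$ is uniform on $[0,m+1]$ under $\mu$. In Step 2, replace the cells by
$$A=\{W\ge m\},\qquad B_\tau=\{W<m,\ (W+\tau)\bmod m<1\}\quad(0\le\tau<m).$$
Since $m\ge1$, each of these sets has $\mu$-measure $\frac1{m+1}$. Every point of $A^c$ lies in $B_\tau$ for a fraction $1/m$ of the values of $\tau$. By Fubini's theorem, the average of $Q_A(B_\tau)$ is $Q_A(A^c)/m$. Hence, if $A$ fails (7), some $B=B_\tau$ has $Q_A(B)<u$. The rest of B.1 is unchanged. ∎

### B.3 Proof of Corollary 3.3

At $u=\frac{1-\delta}{e^\varepsilon+m}$, the three terms defining $g_{\varepsilon,\delta}(u)$ are $0$, $mu$ and $\big(1+(m-1)e^{-\varepsilon}\big)u$. The largest is $mu$, so (1) holds. For $G_\nu$, apply $\Phi^{-1}$ to (1) and use $\Phi^{-1}(1-u)=-\Phi^{-1}(u)$. ∎

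### B.4 Proof of Theorem 4.1

By (5), Theorem 3.2 applies to $N_\gamma(P_0)$ with $m=\gamma$. Every output $\mathbf Q^\star(\hat P)$ lies in $M$, so the sampler is $g$-FLDP on all of $\tilde{\mathcal P}$. On $N_\gamma(P_0)$ it equals $\mathbf Q^\star$, so its worst-case divergence there is the value in Theorem 3.2(b). Any other $g$-FLDP sampler on $\tilde{\mathcal P}$ restricts to a $g$-FLDP sampler on $N_\gamma(P_0)$, and therefore cannot do better. ∎

### B.5 Proof of Theorem 5.1

Write $p=dP/dP_0\in[1/\gamma,\gamma]$ and $q_r=\operatorname{clip}(p/r;L,U)$. Since $q_r$ is monotone in $r$, all normalizing values of $r$ give the same distribution. If $\lambda\ge1$, then $r=1$ gives $P$ itself, and the claims are immediate.

Suppose $\lambda<1$, so that $L>0$. The function $r\mapsto\int q_r\,dP_0$ is continuous. It equals $U\ge1$ for small $r$ and $L\le1$ for large $r$. Thus $r_P$ exists.

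Let $\ell_P$ be a supporting line of $f$ at $r_P$. For fixed $x$, the function
$$y\longmapsto y\,(f-\ell_P)\big(p(x)/y\big),\qquad y>0,$$
is convex and nonnegative, and it vanishes at $y=p(x)/r_P$. Its minimum over $[L,U]$ is therefore attained at $q_{r_P}(x)$. For any $Q\in M$, substituting $y=\frac{dQ}{dP_0}(x)$ and integrating against $P_0$ gives $D_f(P\|Q)-\ell_P(1)$. Hence $\mathbf Q^{\rm clip}(P)$ minimizes $D_f(P\|\cdot)$ over $M$, which contains $\mathbf Q^\star(P)$.

Finally, $P\mapsto\mathbf Q^{\rm clip}(\hat P)$ is $g$-FLDP by Theorem 3.2(a). On $N_\gamma(P_0)$ it is pointwise no worse than the optimal sampler of Theorem 4.1, so it is optimal as well. ∎
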